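# Samples Are Near-Optimal Sketches for Comparing Clusterings with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two clusterings of $N$ objects are summarized separately, and their similarity must be estimated from the summaries within a fixed error $\varepsilon$. Martínez, Viola and Wang suggested that random samples should do this for many similarity measures. We determine how far samples go, and show that no other summary goes much further. Suppose that clusters have bounded size, and that the measure is unchanged by replicating the data and changes little when a few unrelated objects are added. Then there are thresholds $\varepsilon_1\ge\varepsilon_2\ge\cdots$ such that a sample of $O(N^{1-1/d}\log N)$ bits attains any error above $\varepsilon_d$, while every sketch needs $\Omega(N^{1-1/(d+1)})$ bits for any error below $\varepsilon_d$. This covers clustering accuracy, purity and the B-cubed scores, among others. For clusters of arbitrary size, we find the optimal exponent, as $\varepsilon\to0$, of every measure that averages a continuous set similarity over the objects.

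## 1 Introduction

Many applications produce several clusterings of one large collection and need to compare them. In duplicate detection and record linkage, for instance, every system splits millions of records into small groups. It is natural to replace each clustering by a short *sketch*, computed once, and to compare the sketches.

For sets, Broder [2] showed that hashed samples are excellent sketches. Martínez, Viola and Wang [11] studied such samples for many measures of set similarity. They closed by proposing the same programme for clusterings, and anticipated that it would succeed for many measures besides the Rand index. This raises two questions. Which measures between clusterings can be estimated from samples? And when samples fail, can some other sketch succeed?

We use the following model. A sketch of $k$ bits maps each of two partitions $P,Q$ of $[N]$ to $k$ bits, using shared randomness. It has *error* $\varepsilon$ for a measure $\sigma$ if, for every admissible pair, the estimate computed from the two strings and the randomness is within $\varepsilon$ of $\sigma(P,Q)$ with probability at least $2/3$. Our upper bounds apply the same map to $P$ and $Q$. Our lower bounds allow two arbitrary maps. The error is fixed as $N\to\infty$, and hidden constants may depend on all fixed parameters.

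Table 1 shows some measures and the bounds obtained for them. The *pointwise* version of a set similarity is its average, over all objects, between the two clusters that contain the object. Pointwise containment gives B-cubed precision and recall [1]. Pointwise Braun-Blanquet is the element-centric similarity [7] of two partitions.

**Table 1.** Optimal sketch sizes, up to a factor $O(\log N)$

| Measure | Cluster sizes | Error | Bits |
|---|---|---|---|
| Accuracy: maximum of $\frac1N\sum\lvert A\cap B\rvert$ over matchings of $P$ with $Q$ | $\le2$ | $\frac1{8d+4}<\varepsilon<\frac1{8d-4}$, $d\ge2$ | $N^{1-1/d}$ |
| Purity: $\frac1N\sum_{B\in Q}\max_{A\in P}\lvert A\cap B\rvert$ | $\le\Delta$, $\Delta\ge4$ | small | $N^{1-1/\lfloor\Delta/2\rfloor}$ |
| Pointwise Jaccard, Sørensen-Dice, cosine, correlation, Braun-Blanquet | any | any | $1$ |
| Pointwise containment, Kulczynski 2, Simpson | any | small | $\sqrt N$ |

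There are three main results.

1) For bounded clusters and every *regular* measure (Sect. 3), one sampling scheme is optimal among all sketches. Outside a sequence of threshold errors, the optimal size is either $N^{1-1/d}$ for an integer $d$, up to a factor $O(\log N)$, or $N^{1-o(1)}$ (Theorem 1).

2) For bounded clusters, an additive measure can be sketched to every fixed error with $o(N^{1-1/(d+1)})$ bits exactly when sampling at rate $p$ estimates it without bias and with variance $O(1/(Np^d))$ (Corollary 1).

3) For clusters of any size and small errors, the exponent of a continuous pointwise measure is determined by the degree of its boundary values (Theorem 2).

The closest earlier results concern other objects. Kallaugher, Kapralov and Price [9] proved that sampling is essentially optimal, among linear sketches, for counting a fixed subgraph in graphs of bounded degree. Chou, Golovnev, Sudan and Velusamy [4] proved a dichotomy between polylogarithmic and $\sqrt N$ space for sketching constraint satisfaction problems. We borrow their idea of joining two instances by a path of elementary steps. Klusowski and Wu [10] used graphs with equal subgraph counts to prove lower bounds for specific sampling schemes. Theorem 1 treats arbitrary sketches, all regular measures and all the exponents together; we know of no earlier result of this kind for clusterings.

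Our main tool is a two-sided version of the hidden matching problem of Gavinsky et al. [8] and of its hypermatching generalizations [5, 13]. Those problems give one-way lower bounds, including an $N^{1-O(\varepsilon)}$ bound for matching size in graph streams [3]. Our version is in general polynomially easier for one-way protocols than for sketches, so it needs a different argument.

**Structure of the Paper.** Section 2 describes the sample and the statistics that it estimates. Section 3 states the main theorem and proves its upper bound, and Sect. 4 proves its lower bound. Section 5 derives the entries of Table 1 and treats large clusters. Section 6 lists what remains open.

## 2 Sampling

A *table* $G$ is a pair $(P,Q)$ of partitions of a finite set, up to renaming of the objects. We write $|G|$ for the number of objects. The clusters of $P$ are *rows* and those of $Q$ are *columns*. A *line* is a row or column with at least two objects; a set that is both a row and a column gives two lines. To *shatter* a line is to replace it by singletons.

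We write $G+H$ for the disjoint union, $tG$ for $t$ disjoint copies, and $\bullet$ for the table with one object. Until Sect. 5.2, we fix $\Delta\ge2$ and **all clusters have size at most $\Delta$**.

A table is *connected* if it is not a sum of two nonempty tables. A *shape* is a connected table other than $\bullet$. For a set $U$ of lines of $G$, let $G[U]$ be the table on the objects covered by $U$ whose lines are exactly those of $U$. For a shape $T$, let $\#_T(G)$ be the number of sets $U$ with $G[U]=T$.

The *order* of a shape is the largest number of pairwise disjoint lines in it. A shape of order at most $d$ has at most $2d$ lines, so there are finitely many. The *$d$-profile* of $G$ is the vector
$$\big(\#_T(G)/|G|\big)_{T\text{ of order at most }d}.$$

Give each object an independent uniform hash value in $[0,1]$, and call it a *seed* if this value is at most $p$. The *cluster sample* of a clustering at rate $p$ lists all its clusters that contain a seed.

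**Lemma 1.** *Let $T$ be a shape of order at most $d$, and let $G=(P,Q)$ have $N$ objects. The cluster samples of $P$ and $Q$ give an unbiased estimator of $\#_T(G)/N$ with variance $O(1/(Np^d))$.*

*Proof.* Some set of at most $d$ objects meets every line of $T$. This is clear if $T$ has one line. Otherwise the intersection graph of its lines is bipartite and has no isolated vertex. By Kőnig's theorem, a smallest edge cover of such a graph has the size of a largest independent set. Take one object for each edge of the cover.

Hence all the lines of a given copy of $T$ are sampled with a probability $\pi_T\ge p^d$ that depends only on $T$ and $p$. The number $Y$ of fully sampled copies can be read from the two samples, and $Y/(N\pi_T)$ is unbiased.

Each object lies in $O(1)$ copies, so $O(N)$ pairs of copies share an object. The indicators of such a pair have covariance at most $\pi_T$, and all other pairs are independent. The variance is therefore $O(1/(N\pi_T))$. ∎

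## 3 Estimating Similarity

A *measure* is a function $\sigma$ from nonempty tables to $[0,1]$. It is *regular* if
$$\sigma(tG)=\sigma(G)\qquad\text{and}\qquad|\sigma(G+H)-\sigma(G)|\le\omega(|H|/|G|)$$
for all $G,H$ and $t\ge1$, where $\omega$ is nondecreasing and $\omega(\eta)\to0$ as $\eta\to0$.

A measure is *additive* if $F(G)=|G|\sigma(G)$ satisfies $F(G+H)=F(G)+F(H)$. Additive measures are regular with $\omega(\eta)=\eta$, and all the measures of Table 1 are additive. A continuous function of finitely many regular measures, such as the B-cubed F-score, is again regular.

The error that remains when the $d$-profile is known exactly is
$$\varepsilon_d=\tfrac12\sup\{\sigma(G)-\sigma(G'):\ G\text{ and }G'\text{ have the same }d\text{-profile}\}.$$
These numbers depend on $\sigma$ and $\Delta$, and they do not increase with $d$. They govern all sketches.

**Theorem 1.** *Let $\sigma$ be a regular measure on tables with clusters of size at most $\Delta$. Fix $d\ge1$ and $\varepsilon>0$.*

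*(a) If $\varepsilon>\varepsilon_d$, cluster samples of $O(N^{1-1/d}\log N)$ bits estimate $\sigma$ with error $\varepsilon$.*

*(b) If $\varepsilon<\varepsilon_d$, every sketch with error $\varepsilon$ has $\Omega(N^{1-1/(d+1)})$ bits.*

Thus $O(\log N)$ bits suffice above $\varepsilon_1$. For $\varepsilon_d<\varepsilon<\varepsilon_{d-1}$, the optimal size lies between $\Omega(N^{1-1/d})$ and $O(N^{1-1/d}\log N)$. Below all the thresholds it is $N^{1-o(1)}$.

*Proof of (a).* Consider the matrix $(\#_T(T'))$ indexed by the shapes of order at most $d$. Sorted by number of lines, it is triangular with unit diagonal, so it has an integer inverse. (The analogous fact for graphs is classical; see [6].)

Let $G,G'$ have $N$ objects and $d$-profiles within $\gamma$ in every coordinate. There are integers $z_{T'}=O(\gamma N)$ such that
$$\#_T(G)-\#_T(G')=\sum_{T'}z_{T'}\,\#_T(T')$$
for all $T$ of order at most $d$. Add $|z_{T'}|$ copies of $T'$ to $G'$ if $z_{T'}>0$, and to $G$ otherwise. Then equalize the sizes with copies of $\bullet$. The resulting tables have the same $d$-profile, so
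$$|\sigma(G)-\sigma(G')|\le2\varepsilon_d+2\omega(O(\gamma)).$$
Fix $\gamma>0$ so that the right side is at most $2\varepsilon$.

Take $p=(C/N)^{1/d}$ with $C$ large. By Lemma 1 and Chebyshev's inequality, with probability at least $9/10$ the estimated profile is within $\gamma/2$ of the true one. Consider all tables of size $N$ whose profile is within $\gamma/2$ of the estimate, and output the midpoint of the range of $\sigma$ on them. On this event the error is at most $\varepsilon$.

With probability at least $9/10$ there are at most $10pN$ seeds, and each sample fits in $O(pN\log N)$ bits. Otherwise the sketch gives up. ∎

Part (b) is proved in the next section. Together, the two parts identify the additive measures for which unbiased sampling works.

**Corollary 1.** *For an additive measure $\sigma$ on tables with clusters of size at most $\Delta$, and $d\ge1$, the following are equivalent.*

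*(i) For every $\varepsilon>0$, some sketch of $o(N^{1-1/(d+1)})$ bits has error $\varepsilon$.*

*(ii) $\sigma$ is an affine function of the $d$-profile.*

*(iii) Cluster samples at any rate $p$ give an unbiased estimator of $\sigma$ with variance $O(1/(Np^d))$.*

*Proof.* Assume (i). Then $\varepsilon_d=0$ by Theorem 1(b), so $F(G)$ depends only on $|G|$ and the counts $\#_T(G)$ of order at most $d$. It is additive in this integer vector, so it extends to a homomorphism on the differences of such vectors. By the triangularity above, these differences fill the integer lattice. Hence $F$ is linear, which is (ii). Lemma 1 gives (iii) from (ii). Taking $p=(C/N)^{1/d}$ gives (i) from (iii). ∎

## 4 Lower Bounds

We first show that a parity game is hard. We then write the difference of two tables with equal profiles as a sum of elementary moves, and show that detecting any move wins the game.

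### 4.1 A Two-Sided Parity Game

Fix $i\ge1$ and $j\ge0$ with $D=i+j\ge2$. Alice holds $x\in\{\pm1\}^{[i]\times[n]}$ and Bob holds $y\in\{\pm1\}^{[j]\times[n]}$. An *address* into $x$ consists of a sign $s$ and indices $v_1,\dots,v_i\in[n]$. Its value is $s\,x_{1,v_1}\cdots x_{i,v_i}$. Addresses into $y$ are defined likewise, except that for $j=0$ there is a single address, of value $1$.

Each player also holds $m$ addresses into the *other* player's string. Bob has $a=(a_1,\dots,a_m)$, with values $x(a_c)$, and Alice has $b=(b_1,\dots,b_m)$, with values $y(b_c)$. For $\theta=\pm1$, let $\mathbb P_\theta$ be the uniform distribution on the inputs such that
$$x(a_c)\,y(b_c)=\theta\qquad\text{for all }c\in[m].$$
Using shared randomness, the players simultaneously send $k$ bits each to a referee, who accepts or rejects.

**Lemma 2.** *There is an absolute constant $0<\mu\le1/2$ with the following property. If $k=o(n^{1-1/D})$, the acceptance probabilities under $\mathbb P_+$ and $\mathbb P_-$ differ by $o(1)$, uniformly over all protocols and all $m\le\mu n$.*

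The case $j=0$ is a form of hidden hypermatching [13], and Steps 1 and 2 below follow the Fourier method of [8, 13]. For $m=\Theta(n)$, Bob could learn $\theta$ from $O(n^{1-1/(i+1)}\log n)$ bits, namely a sample of Alice's bits and addresses, and symmetrically. So for $i,j\ge2$ no one-way bound implies the lemma. Step 3 uses the fact that both messages are short.

We need two standard facts [12, Chaps. 8 and 9]. The first is Bonami's inequality: $\sum_J\rho^{|J|}\hat h(J)^2\le\|h\|_{1+\rho}^2$ for real $h$ on the cube and $0\le\rho\le1$. The second is the Efron–Stein decomposition. A function of independent variables is an orthogonal sum of components, one for each set of variables. Each component depends only on its set and has mean zero in each variable of that set.

*Proof.* Fix the shared randomness. By increasing $k$, assume $k\to\infty$. Reveal $a$ and $b$ to the referee. If $j=0$, the referee can then simulate Bob, so we discard Bob's message.

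*Step 1: the likelihood ratio.* Expectations and norms refer to independent uniform $x,y,a,b$. Let $f$ be the density, relative to the uniform measure, of the set of strings $x'$ such that $(x',b)$ produces the same message as $(x,b)$. For $S\subseteq[m]$ put
$$\alpha(b;a_S)=\mathbb E_{x'}\Big[f(x')\prod_{c\in S}x'(a_c)\Big].$$
Define $\beta(a;b_S)$ in the same way from Bob's message, with $\beta=1$ if $j=0$. The notation suppresses the dependence on $x$ and $y$.

The density of $\mathbb P_\theta$ is $\prod_c(1+\theta x(a_c)y(b_c))$. Under the uniform measure, $x$ and $y$ are independent given the referee's view. So the likelihood ratio of that view is $\sum_w\theta^wL_w$, where
$$L_w=\sum_{|S|=w}\alpha(b;a_S)\,\beta(a;b_S).$$

Under $\mathbb P_\theta$ the pair $(x,b)$ is uniform, as we see by summing over the signs in $a$. Thus $\|f\|_\infty>2^{2k}$ has probability at most $2^{-k}$. On this event redefine $\alpha=0$. Do the same for $\beta$ if $j\ge1$. The total variation distance between the two views is then at most
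$$2^{1-k}+\sum_{w\text{ odd}}\|L_w\|_2.\tag{1}$$
From now on fix $x$, $y$ and $1\le w\le m$. Put $\delta=40^{-4}$, $\mu=\delta^2/64$ and $R=\mu n/w\ge1$.

*Step 2: one message.* Fix $b$ and $v$ of the $w$ addresses in $\alpha(b;a_S)$. Let the other $t=w-v$ addresses be random. We claim that, for large $n$,
$$\mathbb E\,\alpha^2\le(\delta R^{-1/D})^{i(w-v)}.\tag{2}$$
For $t=0$ this holds because $|\alpha|\le1$. Let $t\ge1$, and assume $\|f\|_\infty\le2^{2k}$, since otherwise $\alpha=0$.

We have $\alpha=\pm\hat h(J)$, where $h$ is $f$ times a fixed character, and $J$ is the set of positions named an odd number of times by the random addresses. For $t$ uniform indices in $[n]$, the probability that those occurring an odd number of times form a given set of size $r$ is $t!\,n^{-t}$ times the coefficient of $\lambda^t$ in $\sinh^r\lambda\,\cosh^{n-r}\lambda$. This series has nonnegative coefficients. So for every $\lambda>0$, a given $J$ has probability at most
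$$\big(t!\,(n\lambda)^{-t}e^{n\lambda^2/2}\big)^i(\tanh\lambda)^{|J|}.$$
Since $\|h\|_{1+\rho}^2\le\|f\|_\infty^{2\rho}\le16^{k\rho}$, Bonami's inequality gives
$$\mathbb E\,\alpha^2\le\big(t!\,(n\lambda)^{-t}e^{n\lambda^2/2}\big)^i\,16^{k\lambda}.\tag{3}$$
With $\lambda=t/(2k+\sqrt{nt})$, this is at most $(7(2k+\sqrt{nw})/n)^{it}$. Now $k/n=o(R^{-1/D})$ uniformly in $w$, and $\sqrt{w/n}\le\sqrt\mu\,R^{-1/D}$. This proves (2). The same bound holds for $\beta$, with $j$ in place of $i$.

Let $e_w$ be the maximum over $x,b$ of $R^{iw/D}\,\mathbb E\,\alpha^2$, with all $w$ addresses random. By (2), $e_w\le\delta^w$. If $w$ is odd, then $J\ne\emptyset$. As $\hat f(\emptyset)=1$, we may then replace $16^{k\lambda}$ by $16^{k\lambda}-1$ in (3). Taking $\lambda=n^{-1+1/D}$ shows that
$$e_w\to0\quad\text{for every fixed odd }w.\tag{4}$$

*Step 3: both messages.* We prove
$$\mathbb E\,L_w^2\le400^w\sqrt{e_w}.\tag{5}$$
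We shall use that $\binom mt\le(Rw)^t/t!\le e^wR^t$. If $j=0$, the terms of $L_w$ are orthogonal because of the signs in $a$. Then $\mathbb E L_w^2\le\binom mwR^{-w}e_w\le e^we_w$, and (5) follows.

Let $j\ge1$. Then $\mathbb E L_w^2=\sum_{|S|=|S'|=w}\langle A_{S,S'},B_{S,S'}\rangle$, where
$$A_{S,S'}=\alpha(b;a_S)\,\alpha(b;a_{S'}),\qquad B_{S,S'}=\beta(a;b_S)\,\beta(a;b_{S'}).$$
Decompose both functions with respect to the $2m$ addresses. A superscript $V,U$ denotes the component of the variables $a_V,b_U$.

The function $A_{S,S'}$ depends on $a$ only through $a_{S\cup S'}$, and it is odd in the sign of $a_c$ for $c\in S\triangle S'$. The same holds for $B_{S,S'}$ and $b$. So $\langle A^{V,U}_{S,S'},B^{V,U}_{S,S'}\rangle$ vanishes unless
$$V=(S\triangle S')\cup V_0,\qquad U=(S\triangle S')\cup U_0,\qquad V_0,U_0\subseteq S\cap S'.$$
Fix $s=|S\cap S'|$, $v=|V_0|$ and $u=|U_0|$. Let $\sum^*$ run over all such quadruples $(S,S',V,U)$ with these parameters.

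Put $\Phi=\mathbb E[A_{S,S'}\mid b,a_V]$. The function $\alpha$ is symmetric in its $w$ addresses and does not otherwise depend on $S$. Hence, up to the names of its $a$-arguments, $\Phi$ is *the same function* for all $(S,S',V)$ in the sum. Let $\Phi^U$ be its component of $b_U$ in the decomposition with respect to $b$ alone. Then
$$\|A^{V,U}_{S,S'}\|^2\le\|\Phi^U\|^2,\qquad\sum_U\|\Phi^U\|^2=\|\Phi\|^2.$$

To bound $\|\Phi\|$, put $Z=\mathbb E[\alpha(b;a_S)^2\mid b,a_{V_0}]$. Apply Cauchy–Schwarz to the average that defines $\Phi$, and then average over the independent variables $a_{S\setminus S'}$ and $a_{S'\setminus S}$. With (2), this gives
$$\|\Phi\|^2\le\mathbb E Z^2\le(\max Z)\,\mathbb E Z\le e_wR^{-i(2w-v)/D}.$$

Next we count the triples $(S,S',V)$ that go with a given $U$. There are at most $3^{2w}$ ways to divide $U$ among $S\setminus S'$, $S'\setminus S$ and $S\cap S'$. There are at most $\binom m{s-u}\le e^wR^{w-u}$ choices for the rest of $S\cap S'$, and at most $2^w$ for $V_0$. The total is at most $49^wR^{w-u}$. This and the symmetric argument give
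$$\sum\nolimits^*\|A^{V,U}_{S,S'}\|^2\le49^we_wR^{\,w-u-i(2w-v)/D},\qquad
\sum\nolimits^*\|B^{V,U}_{S,S'}\|^2\le49^wR^{\,w-v-j(2w-u)/D}.$$
The two exponents of $R$ add up to $-(jv+iu)/D\le0$. By Cauchy–Schwarz, each triple $(s,u,v)$ contributes at most $49^w\sqrt{e_w}$. There are at most $(w+1)^3\le8^w$ triples, which proves (5).

Bound (5) holds for all $x,y$, and so also on average. Therefore $\|L_w\|_2\le20^we_w^{1/4}\le2^{-w}$. By (4) and dominated convergence, (1) tends to $0$. No estimate depended on the protocol or on $m$. ∎

### 4.2 Moves

Identify a table with the sum of its connected components, in the free abelian group on connected tables. Let $T$ be a table and $I$ a set of $D$ pairwise disjoint lines of $T$. Let $T^Z$ be $T$ with the lines of $Z\subseteq I$ shattered. We call
$$M=\sum_{Z\subseteq I}(-1)^{|Z|}\,T^Z$$
a *$D$-move* on $T$.

**Lemma 3.** *Suppose that $G$ and $G'$ have $g$ objects each and the same $d$-profile. Then $G-G'$ is a finite sum of terms $\pm M$, where each $M$ is a $(d+1)$-move on a table with at most $g$ objects.*

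*Proof.* For a set $W$ of lines, let $G_W$ be $G$ with all other lines shattered. Put $\partial(G,U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}G_W$. Möbius inversion gives $G=\sum_U\partial(G,U)$, and $\partial(G,\emptyset)=|G|\,\bullet$.

If $U\ne\emptyset$, the objects not covered by $U$ cancel, so $\partial(G,U)$ depends only on $T=G[U]$. Call it $\partial T$. If $T$ is disconnected, then $U$ splits into two nonempty parts that cover disjoint sets. In that case $G_W$ is a sum of terms that each depend on only one part of $W$, so $\partial T=0$. Therefore
$$G=|G|\,\bullet+\sum_{\text{shapes }T}\#_T(G)\,\partial T.\tag{6}$$

Only shapes of order at least $d+1$ survive in $G-G'$. In such a shape choose a set $I$ of $d+1$ disjoint lines, and group the terms of $\partial T$ according to $W\setminus I$. Each group is a move, up to sign. ∎

**Lemma 4.** *Let $M$ be a $D$-move on $T$, with $D\ge2$, and let $0\le\lambda\le\mu n/(D2^D)$. There is a game as in Lemma 2, with $i+j=D$ and $m\le\mu n$, whose players can build without communication one clustering each of a fixed set of $O(n)$ objects, so that the resulting table $\Gamma$ has these properties:*

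*(i) its clusters have size at most $\Delta$, and its components have at most $|T|$ objects;*

*(ii) $\mathbb E_+\Gamma-\mathbb E_-\Gamma=\lambda M+O(1)$;*

*(iii) under $\mathbb P_+$ and $\mathbb P_-$, the multiplicity of each connected table in $\Gamma$ has variance $O(n)$.*

*Proof.* Let $I$ consist of rows $R_1,\dots,R_i$ and columns $C_1,\dots,C_j$. By symmetry assume $i\ge1$. The objects of $T$ outside these lines form the *core*.

Take one copy of the core for each $c\in[m]$. For every $v\in[n]$ and sign $s$, take a copy $R_{l,v,s}$ of each $R_l$ and a copy $C_{l,v,s}$ of each $C_l$. Alice makes $R_{l,v,s}$ a row if its *state* $s\,x_{l,v}$ is $+1$, and shatters it otherwise. Bob treats $C_{l,v,s}$ in the same way, using $y$. Let $\Gamma_0$ be the table with just these lines. It does not depend on the inputs, because exactly one of the copies with signs $+$ and $-$ is intact.

The address $a_c=(s,v_1,\dots,v_i)$ *selects* $R_{1,v_1,s}$ and the copies $R_{l,v_l,+}$ for $l\ge2$. The product of their states is $x(a_c)$. Call $a_c$ *clean* if, for each $l$, no other address in $a$ has the same $l$-th index. Use the same definitions for $b_c$, which is always clean if $j=0$. Core $c$ and the copies selected by $a_c$ and $b_c$ form a copy of the object set of $T$.

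The rows of $T$ outside $I$ lie within the core and $C_1,\dots,C_j$. So Alice, who knows $b_c$, can add these rows to copy $c$. She does so whenever $b_c$ is clean. Likewise, Bob adds the columns outside $I$ whenever $a_c$ is clean. All remaining clusters are singletons. Additions for different $c$ touch disjoint sets of components of $\Gamma_0$. This proves (i), and we can write $\Gamma=\Gamma_0+\sum_c\Gamma_c$, where $\Gamma_c$ is the change made for $c$.

Condition on all the indices. The term $\Gamma_c$ depends only on which of $a_c,b_c$ are clean and on the states selected by the clean ones. Clean addresses use bits that no other address uses, and the signs are uniform subject to the constraints. Hence these groups of states are independent for different $c$. There are two cases.

If $a_c$ or $b_c$ is not clean, the relevant states are uniform, whatever $\theta$ is.

If both are clean, the set $Z$ of shattered lines is uniform subject to $(-1)^{|Z|}=\theta$. Here $\Gamma_c$ is $T^Z$ minus the table on the same objects with lines $I\setminus Z$. The latter is a sum of terms that each depend on at most one state. Since $D\ge2$, its mean does not depend on $\theta$.

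It follows that
$$\mathbb E_+\Gamma-\mathbb E_-\Gamma=2^{1-D}\kappa(m)\,M,$$
where $\kappa(m)$ is the expected number of $c$ with both addresses clean. We have $\kappa(0)=0$ and $|\kappa(m+1)-\kappa(m)|\le D+1$. A union bound gives $\kappa(m)\ge m/2$ for $m\le\mu n/D$. So some $m$ in this range gives (ii).

Given the indices, the $\Gamma_c$ are independent and bounded, so the conditional variances are $O(n)$. Changing one index changes the cleanliness of at most three addresses, and thus changes the conditional means by $O(1)$. By the bounded differences inequality, these means also have variance $O(n)$. This gives (iii). ∎

### 4.3 Proof of Theorem 1(b)

Put $D=d+1$. Choose $G,G'$ with the same $d$-profile and $\sigma(G)-\sigma(G')>2\varepsilon$. After replication, they have the same size $g$. Choose $0<\eta<1/10$ with
$$\sigma(G)-\sigma(G')>2\varepsilon+2\omega(3\eta).$$
If the claim fails, then along an infinite sequence of $N$ there are sketches with error $\varepsilon$ and $o(N^{1-1/D})$ bits. Say that a sketch *accepts* if its estimate exceeds $(\sigma(G)+\sigma(G'))/2$.

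Let $\mathcal L$ be the finite set of shapes with at most $g$ objects. Regard tables and moves as vectors in $\mathbb R^{\mathcal L}$, ignoring $\bullet$. Call $z\in\mathbb R^{\mathcal L}$ *feasible* if $z\ge0$ and $\sum_Tz_T|T|\le(1-\eta/2)N$.

For feasible $z$, build a random table as follows. Take $\lfloor z_T\rfloor+\xi_T$ copies of each $T$, with the $\xi_T$ independent and uniform in $\{0,\dots,\lfloor N^{2/3}\rfloor\}$. Pad with $\bullet$ to size $N$, and name the objects uniformly at random. Let $\Psi(z)$ be the probability that the sketch accepts. Shifting the $\xi_T$ shows that
$$|\Psi(z)-\Psi(z')|=O\big((1+\|z-z'\|_1)N^{-2/3}\big).\tag{7}$$

Let $t=\lfloor(1-2\eta)N/g\rfloor$, and let $H$ be the vector with all coordinates equal to $\eta N/(g|\mathcal L|)$. Put $z_0=tG'+H$ and $z_1=tG+H$. For large $N$, the table built from $z_1$ is $tG$ plus at most $3\eta tg$ other objects, and similarly for $z_0$. By regularity,
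$$\Psi(z_1)-\Psi(z_0)\ge1/3.\tag{8}$$

Take $n=\lfloor\gamma N\rfloor$ for a small constant $\gamma>0$. By Lemma 3, $G-G'=\sum_{r=1}^h\pm M_r$. Cut the segment from $z_0$ to $z_1$ into $J=O(1)$ equal pieces, so that $\lambda=t/J$ is at most $\mu n/(D2^D)$. Replace each piece by the $h$ steps $\pm\lambda M_r$.

Every vector used below lies within $O(n)$ of the segment, with a constant independent of $\gamma$. On the segment, $z\ge H$ and $\sum_Tz_T|T|\le(1-\eta)N$. So for small $\gamma$ all these vectors are feasible.

Each step joins two points $z$ and $z+\lambda M$. The players of the game in Lemma 4 build $\Gamma$ on $O(n)$ objects. Using shared randomness, they fill the other objects with the table $\lfloor z-\mathbb E_-\Gamma\rfloor+\xi$ and with copies of $\bullet$; there is room when $\gamma$ is small. They rename all objects by a shared random permutation and send their sketches.

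The referee accepts with probability $\mathbb E_\theta\,\Psi(\Gamma+\lfloor z-\mathbb E_-\Gamma\rfloor)$. By Lemma 4 and (7), this is $\Psi(z)+o(1)$ for $\theta=-1$ and $\Psi(z+\lambda M)+o(1)$ for $\theta=+1$. By Lemma 2, the two values differ by $o(1)$. There are $hJ=O(1)$ steps, so $\Psi(z_1)-\Psi(z_0)=o(1)$. This contradicts (8). ∎

## 5 Particular Measures

### 5.1 Accuracy and Purity

For clusterings into pairs and singletons, all the thresholds of accuracy can be computed.

**Corollary 2.** *For accuracy with $\Delta=2$, we have $\varepsilon_d=1/(8d+4)$. In particular, for arbitrary clusterings, any error below $1/(8d+4)$ needs $\Omega(N^{1-1/(d+1)})$ bits.*

*Proof.* View each object as an edge joining its row to its column. The components are paths and even cycles, and
$$N\sigma=\tfrac12N+\tfrac12\#\{\text{path components of odd length}\}+\#\{\text{cycles of length }2\}.$$
The shapes of order at most $d$ are the paths of length $2,\dots,2d+1$ and the cycles of length at most $2d$.

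Let $s_\ell$ be the total count of path shapes of length $\ell$, and put $s_1=N$. A path component of length $L$ contributes $\max(L-\ell+1,0)$ to $s_\ell$. A cycle of length $L$ contributes $L$ if $L\ge\ell$, and $0$ otherwise. So $s_\ell-2s_{\ell+1}+s_{\ell+2}$ counts the path components of length $\ell$, up to a correction from the cycles of length $\ell$ or $\ell+1$.

The $d$-profile therefore determines everything in $\sigma$ except the contribution of odd paths of length at least $2d+1$. This contribution lies in $[0,1/(4d+2)]$, so $\varepsilon_d\le1/(8d+4)$.

Conversely, let $G$ consist of $2d+2$ paths of length $2d+1$. Let $G'$ consist of one cycle of length $2d+2$ and $2d+2$ paths of length $2d$, half ending in rows and half in columns. In both tables, $s_\ell=(2d+2)(2d+2-\ell)$ for $1\le\ell\le2d+1$. Both are invariant under exchanging rows and columns, so the two path shapes of a given even length occur equally often. Neither has a cycle of length at most $2d$. Their $d$-profiles thus agree, while their accuracies are $1/2+1/(4d+2)$ and $1/2$. ∎

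**Corollary 3.** *Let $\Delta\ge4$ and $D=\lfloor\Delta/2\rfloor$. For purity, $\varepsilon_D=0<\varepsilon_{D-1}$.*

*Proof.* Extend $F(G)=|G|\sigma(G)$ linearly to formal sums. The contribution of a column to $F(T_W)$ depends only on whether $W$ contains that column and the rows that meet it in at least two objects. There are at most $D$ such rows. So $F(\partial T)=0$ when $T$ has order above $D$, and (6) gives $\varepsilon_D=0$.

Now let $T$ be one column of size $2D$, divided into $D$ rows of size $2$, and let $I$ be the set of these rows. Let $G$ and $G'$ be the sums of the $T^Z$ with $|Z|$ even and odd, respectively. A copy of a shape of order below $D$ omits some row of $I$, so it occurs equally often in $G$ and $G'$. However, $F(T^Z)$ is $2$ for $Z\ne I$ and $1$ for $Z=I$. Hence $F(G)\ne F(G')$. ∎

### 5.2 Clusters of Any Size

We now drop the bound on cluster sizes. For an object $o$, let $P(o)$ and $Q(o)$ be its clusters, and put $c(o)=|P(o)\cap Q(o)|$. A continuous $\varphi:[0,1]^2\to[0,1]$ defines the pointwise measure
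$$\sigma_\varphi(P,Q)=\frac1N\sum_o\varphi\Big(\frac{c(o)}{|P(o)|},\frac{c(o)}{|Q(o)|}\Big).$$
Let $\deg\varphi$ be the larger of the degrees of $\varphi(u,0)$ and $\varphi(0,v)$. Constants have degree $0$, and functions that are not polynomials have degree $\infty$.

Jaccard, Sørensen-Dice, cosine, correlation and Braun-Blanquet correspond to $\frac{uv}{u+v-uv}$, $\frac{2uv}{u+v}$, $\sqrt{uv}$, $uv$ and $\min(u,v)$. They have degree $0$. Containment, Kulczynski 2 and Simpson correspond to $u$, $\frac{u+v}2$ and $\max(u,v)$. They have degree $1$. These are all the bounded measures considered in [11].

**Theorem 2.** *Let $\varphi$ be continuous, let cluster sizes be arbitrary, and let $D\ge1$ be an integer.*

*(a) If $\deg\varphi\le D-1$, then for every $\varepsilon>0$, samples of $O(N^{1-1/D}\log N)$ bits estimate $\sigma_\varphi$ with error $\varepsilon$.*

*(b) If $\deg\varphi\ge D-1\ge1$, then for some $\varepsilon>0$, every sketch with error $\varepsilon$ has $\Omega(N^{1-1/D})$ bits.*

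*Proof.* (a) Write $\varphi(u,v)=\varphi_0(u,v)+\varphi(u,0)+\varphi(0,v)-\varphi(0,0)$. Then $\varphi_0$ is continuous and vanishes when $uv=0$. It suffices to estimate the averages of $\varphi_0$ and of each monomial, with arbitrarily small constant error and failure probability.

For $\varphi_0$, choose a large constant number of shared random objects. For each such $o$, store $|P(o)|$ and the members of $P(o)$ with hash value at most $s/|P(o)|$, and likewise for $Q$. Fix a small $\eta>0$. If the smaller of the two clusters has less than $\eta$ times the size of the larger, one argument of $\varphi_0$ is below $\eta$, and we use the value $0$.

Otherwise, filter both samples to the lower rate, as in [11], and rescale their intersection. This estimates both arguments without bias and with variance at most $1/(\eta s)$. Truncate the estimates to $[0,1]$ and apply $\varphi_0$. By uniform continuity, taking $\eta$ small and then $s$ large gives the required accuracy with $O(\log N)$ expected bits.

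For a monomial $v^q$ with $1\le q\le D-1$, the quantity to estimate is
$$\sum_{B\in Q}\frac{\#\{(o_0,\dots,o_q)\in B^{q+1}\text{ lying in one row}\}}{N|B|^q}.$$
Take seeds at rate $p$, and store for each seed the size and the least member of its cluster. Give a tuple of seeds with $r$ distinct entries the weight $p^{-r}$. The resulting estimator is unbiased.

Two tuples that share exactly $r\ge1$ objects have covariance at most $p^{-r}$, and $B$ contains $O(|B|^{2q+2-r})$ such pairs. So the variance is
$$O\Big(N^{-2}\sum_{B\in Q}\sum_{r=1}^{q+1}|B|^{2-r}p^{-r}\Big)=O\Big(\frac1{Np^D}\Big).$$
Take $p=(C/N)^{1/D}$ with $C$ large. Monomials $u^q$ are symmetric. Markov's inequality turns the expected sizes into worst-case sizes.

(b) By symmetry, assume that $f(v)=v\,\varphi(0,v)$ is not a polynomial of degree below $D$. Then there are integers $r\ge0$ and $t\ge r+D$ with
$$\zeta=\sum_{z=0}^D(-1)^z\binom Dz f\Big(\frac{r+z}t\Big)\ne0.$$
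Otherwise $f$ would agree with one polynomial of degree below $D$ on all fine dyadic grids, and hence everywhere.

Use the game with $i=D$, $j=0$, $n=\lfloor N/(2D+t)\rfloor$ and $m=\lfloor\mu n/D\rfloor$. Alice has three clusters, numbered $0,1,2$. For each $l\in[D]$, $v\in[n]$ and sign $s$ there is an object $(l,v,s)$. She puts it in cluster $0$ if its state $s\,x_{l,v}$ is $-1$. Otherwise she puts it in cluster $1$ if $l<D$, and in cluster $2$ if $l=D$. Each $c\in[m]$ owns $t-D$ further objects, $r$ of them in cluster $0$ and the rest in cluster $1$. Spare objects go to cluster $0$.

For each clean $a_c$, Bob forms one cluster from the objects owned by $c$ and the $D$ objects that $a_c$ selects, as in Lemma 4. His other clusters are singletons.

Alice's clusters have at least $n$ objects each. So each of Bob's singletons contributes $\varphi(0,1)+o(1)$ to $N\sigma_\varphi$. Each of his other clusters contributes
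$$f(n_0/t)+f(n_1/t)+f(n_2/t)+o(1),$$
where $n_0,n_1,n_2$ are the sizes of its intersections with Alice's clusters.

The $D$ selected states are uniform subject to having product $\theta$. Each of $n_1$ and $n_2$ depends on fewer than $D$ of them, so its law does not depend on $\theta$. The two means of $f(n_0/t)$ differ by $2^{1-D}\zeta$. As in Lemma 4, the number of clean addresses is concentrated around $\kappa(m)=\Theta(N)$, and their groups of states are independent.

Thus, with probability $1-o(1)$, the value of $\sigma_\varphi$ is within $o(1)$ of a number that depends on $\theta$, and the two numbers differ by $\Omega(1)$. A sketch with small enough error reveals $\theta$ with probability at least $2/3-o(1)$. Lemma 2 gives the bound. ∎

## 6 Final Remarks

For bounded clusters and regular measures, the choice of sketch is settled up to a logarithmic factor, except at the threshold errors: sample objects by their hash values and keep their clusters. Kőnig's theorem makes the two bounds meet. The sample sees every shape whose lines can be hit by $d$ objects. Every other shape has $d+1$ disjoint lines, and these hide a parity from all sketches of the same size.

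The bound on cluster sizes cannot simply be removed from Theorem 1. The contribution of an object to a pointwise measure involves one row and one column, so (6) shows that the measure is determined by the $1$-profile. Yet with large clusters, B-cubed precision needs $\Omega(\sqrt N)$ bits by Theorem 2. A common generalization of the two theorems remains open. So do the necessity of the factor $\log N$, the behaviour at $\varepsilon=\varepsilon_d$, and the thresholds of accuracy for $\Delta\ge3$.
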